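\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,microtype,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{theoremalpha}{Theorem}
\renewcommand{\thetheoremalpha}{\Alph{theoremalpha}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sep}{sep}
\newcommand{\R}{\mathbb R}
\newcommand{\Ell}{\mathcal E_n}
\newcommand{\one}{\mathbf1}
\newcommand{\Keff}{K_{\mathrm{eff}}}
\newcommand{\F}{F^*(W)}
\newcommand{\Pcut}{P^*(W)}

\title[Separation of Optimal Faces from Cut Hulls]{Separation of Optimal Faces from Cut Hulls in Exact Max-Cut Semidefinite Relaxations}
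\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how close the optimal face of an exact Max-Cut semidefinite relaxation can be to the convex hull of its optimal cuts without equalling it. Fix a bound $d\ge16$ on the dual rank, and allow nonnegative integer weights bounded by a suitable fixed polynomial in the order $n$. The smallest positive distance is then $2^{-n^{\Theta(d)}}$. The examples are strictly complementary and have a unique optimal cut. On companion instances the cut is the only semidefinite optimum, but every rational facial reduction certificate has $n^{\Omega(d)}$ bits. The matching separation bound holds for all rational exact instances. It yields a polynomial-time test, under the exactness promise, for equality of face and hull at every fixed dual rank, extending the rank-one test of Bhardwaj, Chen and Narayanan. A running-time exponent sublinear in the dual rank would allow a sum of $m$ square roots to be compared with an integer in time $2^{\varepsilon m}$ times a polynomial, for every $\varepsilon>0$.
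\end{abstract}

\maketitle

\section{Introduction}
Let $W$ be the nonnegative weight matrix of a graph on $n$ vertices. The semidefinite relaxation of Max-Cut used by Goemans and Williamson \cite{GW95} is
\[
\SDP(W)=\max_{X\in\Ell}\frac14\sum_{i\ne j}W_{ij}(1-X_{ij}),
\qquad \Ell=\{X\succeq0:\diag X=\one\}.
\]
The instance is \emph{exact} if some cut matrix $xx^\top$, with $x\in\{-1,1\}^n$, attains this maximum. The optimal face $\F$ then contains the \emph{cut hull} $\Pcut$, the convex hull of all optimal cut matrices. The optimal dual slack $Z^*$ is unique, and its rank $d$ is the \emph{dual rank}.

Bhardwaj, Chen and Narayanan \cite{BCN} studied the problem of deciding whether $\F=\Pcut$ on exact instances. They solve it in polynomial time under strict complementarity, and also when $d=1$. In general they prove it Turing equivalent to exact semidefinite feasibility. Their hard instances have dual rank at least $3n/4$, so a wide range of ranks lies between their algorithm and their hardness theorem.

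We measure the difficulty in this range by the Hausdorff distance
\[
\sep(W)=\max_{X\in\F}\ \min_{X'\in\Pcut}\|X-X'\|_F .
\]
When $\sep(W)$ is positive, $\log(1/\sep(W))$ is the number of digits needed to tell the face from the hull. Our main construction shows that a constant increase in dual rank can multiply this number by a fixed power of $n$, even with small weights. It also treats the equality case. There the natural certificate is a facial reduction, which begins with an \emph{exposing vector}: a vector $\lambda$ of coordinate sum zero such that $\sum_i\lambda_iu_i^2$ is positive semidefinite and nonzero on $\ker Z^*$.

\begin{theoremalpha}[Small faces and long certificates; Section~\ref{sec:embedding}]\label{thm:A}
There is an absolute constant $C$ with the following property. For all integers $k\ge1$ and $h\ge8$, there are exact instances $W,W'$ on a complete graph of order $n$, where $kh\le n\le5kh^3$. Each has positive integer weights at most $n^C$ and a unique optimal cut, and the following hold.
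\begin{enumerate}
\item The instance $W$ has dual rank at most $14k+2$, is strictly complementary, and satisfies
\[
0<\sep(W)\le n^C\,2^{-h^k/2}.
\]
\item The instance $W'$ has dual rank at most $14k+4$, and its optimal cut matrix is its only optimum. Every rational exposing vector for its dual kernel has bit length $\Omega(h^k)$.
\end{enumerate}
\end{theoremalpha}

The optimal face of $W$ therefore contains matrices of rank at least $n-14k-2$, yet every rational optimum other than the cut has an entry with denominator at least $n^{-C}2^{h^k/2}$.

The second theorem shows that, at fixed rank, the construction is optimal up to the constant in the exponent of $n$. It also extends the rank-one algorithm to every fixed rank.

\begin{theoremalpha}[Separation and recognition; Section~\ref{sec:recognition}]\label{thm:B}
There is an absolute integer constant $c$ with the following property. For an exact instance with rational nonnegative weights, order $n$, input length $L$, and dual rank $d$, put
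\begin{equation}\label{eq:B}
B=(2d)^{cd^4}n^{cd}L^c.
\end{equation}
Then either $\F=\Pcut$ or $\sep(W)\ge2^{-B}$. Given only $W$ and the promise of exactness, a deterministic algorithm decides which case holds in time $B^{O(1)}$, and lists all optimal cuts in the first case.
\end{theoremalpha}

To compare the two theorems, let $\beta_d(n)$ be the maximum of $\log(1/\sep(W))$ over exact instances with $\sep(W)>0$, at most $n$ vertices, integer weights at most $n^C$, and dual rank at most $d$. Take $k=\lfloor(d-2)/14\rfloor$ and $h=\lfloor(n/5k)^{1/3}\rfloor$ in Theorem~\ref{thm:A}. For every fixed $d\ge16$ and all sufficiently large $n$, we obtain
\begin{equation}\label{eq:tight}
n^{d/120}\le\beta_d(n)\le n^{c'd},
\end{equation}
where $c'$ is absolute.

Theorem~\ref{thm:A} is unconditional, but it concerns precision and certificate length. It does not bound the running time of arbitrary algorithms. For running time we prove a conditional obstruction.

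\begin{theoremalpha}[The running-time exponent; Section~\ref{sec:roots}]\label{thm:C}
Suppose that $\F=\Pcut$ can be decided on rational exact instances in time $f(d)L^{o(d)}$, for some function $f$. Then, for every $\varepsilon>0$, the inequality $\sum_{i=1}^m\sqrt{a_i}\le b$ on positive binary integers can be decided in time $2^{\varepsilon m}$ times a polynomial in the input length. The polynomial may depend on $\varepsilon$.
\end{theoremalpha}

The standard separation bound for square-root sums calls for exponentially many digits in $m$; see \cite{AllenderEtAl09,EHS24}. We know of no algorithm with the stated running time for unrestricted radicands. Square-root sums were already reduced to cut-hull recognition in \cite[Appendix~E]{BCN}, at dual rank $14m+17$. Our reduction trades dual rank against the number of vertices.

The classical source of extreme numbers in semidefinite programming is Khachiyan's chain of squarings, in which each new variable doubles an exponent \cite{PatakiTouzov24}. Theorem~\ref{thm:A} needs a stage that multiplies the exponent by $h$ at constant cost in dual rank. We obtain one from a signed average of M\"obius maps that vanishes to order $h$. The signs come from the classical pigeonhole argument for equal power sums \cite{BorweinIngalls94}. They are absorbed into two complementary positive sums, an idea akin to the passage to monotone circuits by Tarasov and Vyalyi \cite{TarasovVyalyi08}. Our embedding borrows the paired vertices of \cite[Lemma~6.1]{BCN}. Its new feature is that the dual rank is bounded independently of the number of terms in these sums.

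Theorem~\ref{thm:B} uses facial reduction \cite{BW81}, Sturm's error-bound argument \cite{Sturm00}, and the sampling bound of Basu and Roy \cite{BasuRoy10}. Porkolab and Khachiyan solve semidefinite feasibility in polynomial time when the order or the number of constraints is fixed \cite{PK97}. Neither is fixed here: the optimal face is described by $n$ equations on matrices of order $n-d$. We show that the presence of a cut nevertheless leaves only $d$ parameters of high degree.

Other recent work addresses recognition of exactness \cite{Bhardwaj26} and the possible ranks of primal optima \cite{BN26}. Even at dual rank one, finding an optimal cut includes the partition problem \cite{LP95}, so our algorithm does not begin by finding one.

\subsection{Notation and organisation}
Weight matrices are symmetric and nonnegative, with zero diagonal and no isolated vertices. Thus $n\ge2$ and $d\ge1$, and we take $L\ge n$. Cuts are counted up to global sign. Logarithms are binary, $J$ is the all-ones matrix, and $\circ$ is the entrywise product. For a coordinate set $T$, we write $u|_T$ for restriction and identify $\R^T$ with the vectors supported on $T$.

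Following \cite{BCN}, the \emph{effective support} $\Keff$ is the span of the ranges of all optimal matrices. We write $\Pi$ for the orthogonal projector onto it. By averaging, some optimum is positive definite on $\Keff$, and strict complementarity means $\Keff=\ker Z^*$. Sign vectors are \emph{Schur independent} if their pairwise entrywise products, together with $\one$, are linearly independent.

Section~\ref{sec:prelim} collects the cited tools. Sections~\ref{sec:harmonic} and~\ref{sec:embedding} construct the examples. Section~\ref{sec:facial} bounds the conditioning of the optimal face, and Section~\ref{sec:recognition} derives separation and recognition. Section~\ref{sec:roots} treats square-root sums, and Section~\ref{sec:conclusion} lists remaining questions.

\section{Certificates and exposing vectors}\label{sec:prelim}
We use the following results of \cite[Propositions~2.1--2.3, 3.1, 5.1 and Theorem~5.2]{BCN}.

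\begin{proposition}\label{prop:known}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item In an exact instance, the objective gap of $X\in\Ell$ is $\langle Z^*,X\rangle$. Hence $X$ is optimal exactly when $\range X\subseteq\ker Z^*$.
\item If $Z\succeq0$ has positive entries and annihilates a sign vector, then the weights $W_{ij}=4Z_{ij}$, $i\ne j$, define an exact instance with $Z^*=Z$.
\item For rational exact instances, $Z^*$ is rational and computable in polynomial time.
\item An exact instance has $\F=\Pcut$ exactly when $\Keff$ has a Schur-independent sign basis. Such a basis lists all optimal cuts.
\item In polynomial time one can find a Schur-independent sign basis of a given rational subspace, or report that none exists.
\end{enumerate}
\end{proposition}

We also use the asymptotic form of \cite[Theorem~4]{BasuRoy10}.

\begin{proposition}\label{prop:ball}
Consider $\sigma$ polynomial equations and weak inequalities in $v$ real variables, of degree at most $\Delta\ge2$, with integer coefficients of at most $\tau$ bits. If they have a solution, they have one of norm at most $2^{(\tau+\log\sigma)\Delta^{O(v)}}$.
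\end{proposition}

For $\lambda\in\R^n$, put $q_\lambda(u)=\sum_i\lambda_iu_i^2$. Call $\lambda$ \emph{exposing} for a subspace $V$ if $\one^\top\lambda=0$ and $q_\lambda$ is positive semidefinite and nonzero on $V$. The zeros of $q_\lambda$ in $V$ then form the proper subspace
\[
V^\lambda=\{u\in V:\lambda\circ u\in V^\perp\}.
\]
The next lemma is the usual facial reduction step.

\begin{lemma}\label{lem:expose}
Let $\Keff\subseteq V\subseteq\ker Z^*$. An exposing vector for $V$ exists if and only if $V\ne\Keff$. Every such vector satisfies $\Keff\subseteq V^\lambda$.
\end{lemma}
\begin{proof}
If $\lambda$ is exposing and $X$ is optimal, then $\langle\Diag\lambda,X\rangle=0$, so $\range X\subseteq V^\lambda$. Thus $\Keff\subseteq V^\lambda\ne V$.

Suppose that $V\ne\Keff$. Among symmetric matrices with range in $V$, the affine space $\{\diag X=\one\}$ misses those that are positive definite on $V$. Separation gives a nonzero positive semidefinite form on $V$ whose pairing with this affine space is a nonpositive constant. Constancy makes the form the restriction of some $q_\lambda$, and the constant is $\one^\top\lambda$. Pairing with an optimum shows that it is also nonnegative.
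\end{proof}

Multiplying vectors by $\Diag(x)$, for an optimal cut $x$, preserves every $q_\lambda$ and the set of sign vectors. The corresponding congruence preserves $\Ell$ and distances. After this \emph{switching}, we may assume that $\one\in\Keff$.

\section{Harmonic systems and a flat rational map}\label{sec:harmonic}
For rational linear forms $\ell_1,\ldots,\ell_\nu,c$ in $w\in\R^r$, the \emph{block} $[\ell_1,\ldots,\ell_\nu;c]$ is the constraint
\[
\sum_i\ell_i(w)v_i^2\ge c(w)\Bigl(\sum_iv_i\Bigr)^2\qquad\text{for all }v\in\R^\nu.
\]
The forms $\ell_i$ are its \emph{leaves}, and $c$ is its \emph{root}. If $c(w)>0$, Cauchy--Schwarz shows that the block holds exactly when
\begin{equation}\label{eq:harmonic}
\ell_i(w)>0\ \text{ for all }i,\qquad \sum_i\frac1{\ell_i(w)}\le\frac1{c(w)}.
\end{equation}
A \emph{harmonic system} is a finite list of blocks. Its solutions form a convex cone.

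In Section~\ref{sec:embedding}, variables and blocks will cost dual rank, while leaves will cost only vertices. We therefore want a few long blocks that determine a very small nonzero number. They will follow an orbit of the rational map in the next lemma.

Fix $h\ge8$, and put
\[
M=h^3,\qquad a_b=\frac b{2M},\qquad \varphi_b(t)=\frac{t+a_b}{1+a_bt}\qquad(1\le b\le M).
\]

\begin{lemma}\label{lem:flat}
There are disjoint sets $D_+,D_-\subseteq\{1,\ldots,M\}$ of total size $N\ge h$, and a rational $t_0\in(0,1/2)$ with denominator $h^{O(1)}$, such that the orbit $t_{j+1}=g(t_j)$ of
\[
g(t)=\frac1N\Bigl(\sum_{b\in D_+}\varphi_b(t)-\sum_{b\in D_-}\varphi_b(t)\Bigr)
\]
satisfies $0<|t_j|\le2^{-h^j}$ for every $j\ge0$.
\end{lemma}
\begin{proof}
\emph{Equal power sums.} The list $(\sum_{b\in D}b^j)_{0\le j\le h}$ takes at most $(2M)^{(h+1)(h+2)/2}$ values as $D$ ranges over the subsets of $\{1,\ldots,M\}$. For $h\ge8$ we have $(h+1)(h+2)/2\le3h^2/4$ and $\log(2M)\le5h/4$, so there are fewer than $2^M$ values. Two distinct subsets have the same list. Delete their intersection to obtain $D_+$ and $D_-$. Nonsingularity of Vandermonde matrices gives $N\ge h+2$.

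\smallskip\noindent\emph{Flatness.} We have
\[
\varphi_b(t)=a_b+(1-a_b^2)\sum_{j\ge1}(-a_b)^{j-1}t^j.
\]
The coefficient of $t^j$ is a polynomial in $b$ of degree at most $j+1$. It therefore cancels in $g$ for $j<h$. For $j\ge h$, the coefficient in $g$ has magnitude at most $2^{1-j}$. Hence $|g(t)|\le|t|^h$ for $|t|\le1/2$, which gives the upper bound for any $t_0\in(0,1/2)$.

\smallskip\noindent\emph{Avoiding zero.} The maps $\varphi_b$ have distinct poles, so $g\ne0$. Write $g(t)=t^{h'}P(t)/Q(t)$, where
\[
Q(t)=N\prod_{b\in D_+\cup D_-}(2M+bt),\qquad P\in\mathbb Z[t],\qquad P(0)\ne0,\qquad h'\ge h.
\]
The coefficients of $P$ and $Q$ have magnitude at most $M(3M)^M$, so $|P(0)Q(0)|\le2^{M^2}$. One of the first $M^2+1$ primes, say $\pi$, does not divide $P(0)Q(0)$, and $\pi=h^{O(1)}$. Take $t_0=\pi/(2\pi+1)$. If a nonzero rational $t$ has positive $\pi$-adic valuation, then $P(t)$ and $Q(t)$ have valuation zero. By induction $t_j$ has valuation $(h')^j$, and in particular $t_j\ne0$.
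\end{proof}

The signs in $g$ disappear when we pass to the pair $(1\pm g)/2$. For $|t|<1$, put
\[
s=\frac{1-t}{1+t},\qquad\bar s=\frac1s,\qquad \theta_b=\frac{1-a_b}{1+a_b}\in[\tfrac13,1).
\]
Direct substitution gives
\begin{equation}\label{eq:mobius}
\frac1{1+\theta_bs}=\frac{1+\varphi_b(t)}2,\qquad
\frac1{1+\bar s/\theta_b}=\frac{1-\varphi_b(t)}2.
\end{equation}

Define a harmonic system $\mathcal H_k$ in the $2k+1$ variables $z$ and $s_j,\bar s_j$ $(1\le j\le k)$. Let $s_0$ and $\bar s_0$ abbreviate $\frac{1-t_0}{1+t_0}z$ and $\frac{1+t_0}{1-t_0}z$. The $3k+1$ blocks are
\begin{align}
&\bigl[N(z+\theta_bs_{j-1})\ (b\in D_+),\ \ N(z+\bar s_{j-1}/\theta_b)\ (b\in D_-);\ \ z+s_j\bigr]&&(1\le j\le k),\label{eq:up}\\
&\bigl[N(z+\theta_bs_{j-1})\ (b\in D_-),\ \ N(z+\bar s_{j-1}/\theta_b)\ (b\in D_+);\ \ z+\bar s_j\bigr]&&(1\le j\le k),\label{eq:down}\\
&\bigl[z+s_j,\ z+\bar s_j;\ \ z\bigr]&&(0\le j\le k).\label{eq:conic}
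\end{align}

\begin{proposition}\label{prop:orbit}
The solutions of $\mathcal H_k$ are exactly the nonnegative multiples of the point $w^*$ given by
\[
z=1,\qquad s_j=\frac{1-t_j}{1+t_j},\qquad \bar s_j=\frac{1+t_j}{1-t_j}.
\]
At $w^*$, the reciprocal inequality in \eqref{eq:harmonic} is an equality for every block.
\end{proposition}
\begin{proof}
Block \eqref{eq:conic} says that $\bigl(\begin{smallmatrix}s_j&-z\\-z&\bar s_j\end{smallmatrix}\bigr)\succeq0$. Thus $s_j,\bar s_j\ge0$, and $j=0$ gives $z\ge0$.

If $z=0$, then $s_0=\bar s_0=0$. A block whose leaves vanish has a nonpositive root, so all variables vanish by induction.

Now let $z=1$, and suppose that $s_{j-1},\bar s_{j-1}$ have the stated values. By \eqref{eq:harmonic} and \eqref{eq:mobius}, the three blocks of index $j$ say
\[
\frac{1+t_j}2\le\frac1{1+s_j},\qquad
\frac{1-t_j}2\le\frac1{1+\bar s_j},\qquad
\frac1{1+s_j}+\frac1{1+\bar s_j}\le1.
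\]
They hold together exactly when all three are equalities. This determines $s_j,\bar s_j$ and also proves that $w^*$ is a solution.
\end{proof}

\section{Embedding a harmonic system at small dual rank}\label{sec:embedding}
We now turn solutions of a harmonic system into exposing vectors. An exact solution will collapse the optimal face to one cut. An approximate solution will confine the face to a small neighbourhood of that cut.

Consider a system with $r$ variables, $p$ blocks, and $\nu$ leaves in total. Block $j$ has root $c_j$ and leaves $\ell_i$, $i\in I_j$. After scaling the blocks, assume that the roots have integer coefficients. Choose positive integers $\alpha_i$ such that $\alpha_i^2\ell_i$ has integer coefficients, and an integer $H\ge2+\sum_i\alpha_i$. Let $\mathcal O$ be the disjoint union of $\{0\}$, the leaf indices, and the block indices. Define linear forms $\mu_a$, $a\in\mathcal O$, by
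\begin{equation}\label{eq:mu}
\mu_i=\alpha_i^2\ell_i\ \text{ for a leaf }i,\qquad
\mu_j=c_j\ \text{ for a block }j,\qquad
\sum_{a\in\mathcal O}\mu_a=H^2\sum_jc_j.
\end{equation}
The last equation defines $\mu_0$. Call $w$ \emph{positive} if $\mu_a(w)>0$ for all $a\in\mathcal O$.

\begin{lemma}\label{lem:embedding}
Given these data and a positive integer point $w^\circ$, not necessarily a solution, one can construct in polynomial time an exact instance of order $n=2\nu+6p+1$ with dual rank at most $r+4p-1$ and a unique optimal cut $x$. Its weights are positive integers, polynomially bounded in $n$, $r$, $H$, $\|w^\circ\|$, and the coefficient magnitudes of the $\mu_a$. Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every exposing vector $\lambda$ of the dual kernel, there is a nonzero solution $w$ such that each $c_j(w)$ is a sum of two entries of $\lambda$. Consequently, if zero is the only solution, the instance is strictly complementary and $\F\ne\Pcut$.
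\item Let $\varepsilon\ge0$. If some $w$ satisfies $\mu_a(w)\ge1$ for all $a$ and $\sum_{i\in I_j}1/\ell_i(w)\le(1+\varepsilon)/c_j(w)$ for all $j$, then
\[
\sep(W)\le16nH\Bigl(\varepsilon\sum_jc_j(w)\Bigr)^{1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The kernel.} Take parameters $\zeta\in\R$, $e\in\R^{\mathcal O}$, and $o\in\R^{\mathcal O\setminus\{0\}}$, subject only to the identity of linear forms
\begin{equation}\label{eq:even}
\sum_{a\in\mathcal O}e_a\mu_a=0.
\end{equation}
This imposes $r$ equations. Put $y_j=\sum_{i\in I_j}\alpha_io_i$. Let $K\subseteq\R^n$ consist of the vectors with coordinates
\begin{equation}\label{eq:coordinates}
u_0=\zeta+e_0,\qquad
u_a^\pm=\zeta+e_a\pm o_a\quad(a\ne0),\qquad
u_j^{\sigma,\tau}=\zeta+\frac{\sigma y_j+\tau o_j}H\quad(\sigma,\tau=\pm1).
\end{equation}
The last four are the \emph{core} coordinates of block $j$. The parameters are determined by $u$: the mean of any core is $\zeta$, and half-sums and half-differences give $e$ and $o$. Hence $\dim K\ge2\nu+2p+2-r$, and $K$ has codimension at most $r+4p-1$. Also $\one\in K$ and $\dim K\ge2$.

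Substitute these expressions for the parameters into \eqref{eq:even} and the $4p$ core equations, and multiply by $4H$. The result is an integer matrix $Y$ with kernel $K$ and polynomially bounded entries.

For $w\in\R^r$, let $\lambda(w)$ have entry $\mu_0(w)$ at $u_0$, entry $\mu_a(w)/2$ at each $u_a^\pm$, and entry $-H^2c_j(w)/4$ at each core coordinate of block $j$. By \eqref{eq:mu} and \eqref{eq:even}, $\lambda(w)\in K^\perp$. Expanding the squares in \eqref{eq:coordinates} gives, for $u\in K$,
\begin{equation}\label{eq:identity}
q_{\lambda(w)}(u)=\sum_{a\in\mathcal O}\mu_a(w)e_a^2+
\sum_j\Bigl(\sum_{i\in I_j}\ell_i(w)(\alpha_io_i)^2-c_j(w)y_j^2\Bigr).
\end{equation}

\smallskip\noindent\emph{The weights.} The vector $v=4\lambda(w^\circ)$ is integral and has no zero entry. Let $x$ be its sign vector, let $G=1+\max_{a,b}|(Y^\top Y)_{ab}|$, and set
\[
Z=\Diag(x)\,(Y^\top Y+Gvv^\top)\,\Diag(x).
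\]
This matrix is positive semidefinite with positive integer entries, and its kernel $\Diag(x)K$ contains $x$. Proposition~\ref{prop:known}(b) gives the instance and the bounds on rank and weights. We switch by $x$ and work in $K$ from now on.

\smallskip\noindent\emph{The unique cut.} Let $u\in K$ be a sign vector. Then $|o_a|\le1$, so $|y_j|+|o_j|<H$. The coordinates in a core differ by less than two and must agree. Replacing $u$ by $-u$ if necessary, we have $\zeta=1$. Then every $e_a$ is nonpositive, and \eqref{eq:even} evaluated at $w^\circ$ forces $e=0$. Each pair $u_a^\pm$ has mean one, so $o=0$ and $u=\one$.

\smallskip\noindent\emph{Exposing vectors.} Let $\lambda$ be exposing for $K$. Since $q_\lambda(\one)=0$, we have $\lambda=\lambda\circ\one\in K^\perp$. Let $\bar\lambda_a$ be the sum of its entries at $u_a^\pm$, and let $\bar\lambda_0$ be its entry at $u_0$. Taking $\zeta=0$ and $o=0$ shows that $\bar\lambda$ is orthogonal to every solution of \eqref{eq:even}. Hence there is $w$ with $\bar\lambda_a=\mu_a(w)$ for all $a$.

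Write $-H^2c_j'$ for the sum of the entries of $\lambda$ on the core of block $j$. Then $\one^\top\lambda=0$ and \eqref{eq:mu} give $\sum_jc_j'=\sum_jc_j(w)$. When only the block parameters $o_j$ are nonzero,
\[
q_\lambda(u)=\sum_j(c_j(w)-c_j')o_j^2.
\]
Thus $c_j'\le c_j(w)$ for every $j$, and equality holds throughout. When only the leaf parameters $o_i$ are nonzero, $q_\lambda(u)$ is therefore the second sum in \eqref{eq:identity}. Its nonnegativity says that $w$ is a solution.

If $w=0$, then $q_\lambda$ vanishes on the four subspaces obtained by varying $\zeta$, $e$, the block parameters, and the leaf parameters separately. They span $K$, so the positive semidefinite form $q_\lambda$ vanishes on $K$, a contradiction. This proves the first assertion of (a). The second follows from Lemma~\ref{lem:expose}, since $\dim K\ge2$ and the optimal cut is unique.

\smallskip\noindent\emph{Approximate solutions.} Represent a switched optimum by unit Gram vectors. They satisfy \eqref{eq:even} and \eqref{eq:coordinates} with vector-valued parameters, and \eqref{eq:identity} holds with squared norms. Its left side is $\one^\top\lambda(w)=0$. Under the hypothesis of (b), Cauchy--Schwarz gives
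\[
\sum_{i\in I_j}\ell_i(w)\|\alpha_io_i\|^2\ge\frac{c_j(w)}{1+\varepsilon}\|y_j\|^2\ge(1-\varepsilon)c_j(w)\|y_j\|^2.
\]
As $\|y_j\|\le H$, it follows that $\|e_a\|\le\delta$ for all $a$, where $\delta=H(\varepsilon\sum_jc_j(w))^{1/2}$.

Every Gram vector other than $u_0$ belongs to a pair $u',u''$ whose midpoint $\bar u$ is $\zeta+e_a$ or $\zeta$. In either case $\|u_0-\bar u\|\le2\delta$, and
\[
\|u'-u_0\|^2+\|u''-u_0\|^2=4\langle u_0-\bar u,u_0\rangle\le8\delta.
\]
Any two Gram vectors thus have squared distance at most $32\delta$. Every entry of the optimum is within $16\delta$ of the corresponding entry of the cut matrix, proving (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Let $\mathcal H_k^0$ be obtained from $\mathcal H_k$ by substituting $s_k=\bar s_k=z$. It has $2k-1$ variables. We embed $\mathcal H_k^0$ to obtain $W$, and $\mathcal H_k$ to obtain $W'$.

\smallskip\noindent\emph{Sizes.} Both systems have $p=3k+1$ blocks and $\nu=2kN+2k+2$ leaves. Hence $n=4kN+22k+11$, which lies between $kh$ and $5kh^3$. The rank bounds are $14k+2$ and $14k+4$.

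Each leaf has at most two nonzero coefficients, with numerators and denominators $h^{O(1)}$. Let $\alpha_i$ be the product of its denominators, and put $H=10N\sum_i\alpha_i^2$. If $z=1$ and all $s_j,\bar s_j$ lie in $[1/3,3]$, then the leaves lie in $[1,10N]$ and the roots in $[1,4]$. At such a point $\mu_0\ge H^2-1-H$, so every $\mu_a$ is at least one. We may take $w^\circ=\one$, and the weights are $n^{O(1)}$.

\smallskip\noindent\emph{The small face.} Since $t_k\ne0$, Proposition~\ref{prop:orbit} shows that $\mathcal H_k^0$ has only the zero solution. By Lemma~\ref{lem:embedding}(a), $W$ is strictly complementary and $\sep(W)>0$. Give the variables of $\mathcal H_k^0$ their values in $w^*$. All blocks hold except possibly \eqref{eq:up} and \eqref{eq:down} for $j=k$. These two have root $2$ and reciprocal sums $(1\pm t_k)/2$. Lemma~\ref{lem:embedding}(b) applies with $\varepsilon=|t_k|\le2^{-h^k}$ and proves (1).

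\smallskip\noindent\emph{The long certificate.} For $\mathcal H_k$, Lemma~\ref{lem:embedding}(b) applies to $w^*$ with $\varepsilon=0$. Thus the cut is the only optimum of $W'$. Any exposing vector yields a positive multiple $w$ of $w^*$. Both $z$ and $z+s_k$ are roots, so their values at $w$ are sums of two entries of that vector. These values satisfy
\[
\frac{2z}{z+s_k}-1=t_k.
\]
The denominator of $t_k$ is at least $2^{h^k}$. If the four entries are rational, their total bit length is therefore $\Omega(h^k)$.
\end{proof}

\begin{remark}\label{rem:unweighted}
Weights can be removed from the hardness theorem of \cite{BCN}, but not from Theorem~\ref{thm:A}. Let $W$ be an exact simple unweighted graph of dual rank $d$ with a unique optimal cut $x$. Each column of $Z^*$ is determined by its entries in $d$ spanning rows, so there are at most $d+2^d$ classes of equal columns. Averaging an optimum $X$ over permutations within classes preserves optimality and $x^\top Xx$.

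An averaged matrix has one off-diagonal value for each pair of classes. It is positive semidefinite exactly when its within-class values are at most one and its matrix of block sums is positive semidefinite. Apply Proposition~\ref{prop:ball} to these conditions together with $\langle Z^*,X\rangle=0$ and $\rho(n^2-x^\top Xx)=1$, for a new variable $\rho$. It follows that $\sep(W)$ is zero or at least $n^{-f(d)}$, for some function $f$.
\end{remark}

\section{Facial reduction with few parameters}\label{sec:facial}
We turn to the opposite bound. Fix a rational exact instance of dual rank $d$, switched so that $\one\in\Keff\subseteq K=\ker Z^*$. Let $Y$ be an integer $d\times n$ matrix with kernel $K$ and entries of bit length $L^{O(1)}$. The cut is used only in the analysis.

A \emph{reduction sequence} consists of subspaces $K=K_0\supsetneq\cdots\supsetneq K_s=\Keff$ and vectors $\lambda^1,\ldots,\lambda^s$, where $\lambda^t$ is exposing for $K_{t-1}$ and $K_t=K_{t-1}^{\lambda^t}$. One exists by Lemma~\ref{lem:expose}, possibly with $s=0$.

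If a symmetric matrix $M$ is positive definite on $\Keff$, let $\Gamma(M)$ be the inverse of its compression to $\Keff$, extended by zero on $\Keff^\perp$. Call $\lambda$ \emph{centering} if $M=I+\Diag\lambda$ is positive definite on $\Keff$ and $\diag\Gamma(M)\in\Keff$. Exposing vectors will control directions outside the effective support. A centering vector will produce an optimum that uses every direction inside it.

\begin{lemma}\label{lem:parameters}
Put $\kappa=5d^3$. There are an integer $s\le2d$, matrices $C_0,\ldots,C_s$ of polynomial size, and vectors $\lambda^1,\ldots,\lambda^{s+1}$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Their entries are affine functions of $(\xi,\omega)\in\R^d\times\R^\kappa$, with integer coefficients of bit length $L^{O(1)}$.
\item We have $C_0=Y$, and $C_t$ is obtained from $C_{t-1}$ by appending rows. Each coordinate of $\omega$ occurs in at most one entry of the list $(C_s,\lambda^1,\ldots,\lambda^{s+1})$.
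\item At some real point $(\xi^*,\omega^*)$, the subspaces $\ker C_t$ and the vectors $\lambda^1,\ldots,\lambda^s$ form a reduction sequence, and $\lambda^{s+1}$ is centering.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with any reduction sequence.

\smallskip\noindent\emph{A centering vector.} Consider the positive semidefinite compressions of $I+\Diag\lambda$ to $\Keff$, where $\lambda\in\Keff^\perp$. Since $\one^\top\lambda=0$, all have inner product $n$ with an optimum that is positive definite on $\Keff$. They therefore form a compact set, which contains the identity. Let $\lambda^{s+1}$ maximize the determinant of the compression. The first-order condition is $\langle\Gamma(I+\Diag\lambda^{s+1}),\Diag\lambda\rangle=0$ for all $\lambda\in\Keff^\perp$. Thus $\lambda^{s+1}$ is centering.

\smallskip\noindent\emph{New coordinates.} For $t\le s$, let $T_t$ be the union of the supports of $\lambda^1,\ldots,\lambda^t$. Put $T_0=\varnothing$, $T_{s+1}=\{1,\ldots,n\}$, and $N_t=T_t\setminus T_{t-1}$. Define the rational subspaces
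\[
E_t=K^\perp\cap\R^{T_t},\qquad U_t=E_t|_{N_t},
\]
and let $d_t=\dim U_t$. Restriction of $E_t$ to $N_t$ has kernel $E_{t-1}$, so $\sum_{t=1}^{s+1}d_t=d$.

Since $K_t^\perp=K_{t-1}^\perp+\lambda^t\circ K_{t-1}$, induction gives
\begin{equation}\label{eq:perp}
K_t^\perp\subseteq K^\perp+\R^{T_t}\qquad(0\le t\le s).
\end{equation}
For $u\in K_t$, the vector $\lambda^t\circ u$ lies in $K_{t-1}^\perp$ and is supported on $T_t$. By \eqref{eq:perp} it lies in $E_t+\R^{T_{t-1}}$. Hence
\begin{equation}\label{eq:new}
(\lambda^t\circ u)|_{N_t}\in U_t\qquad(u\in K_t,\ 1\le t\le s).
\end{equation}
Exactness allows the choice $u=\one$, which gives $m_t:=\lambda^t|_{N_t}\in U_t$. The same membership holds for $t=s+1$, by \eqref{eq:perp} and $\lambda^{s+1}\in K_s^\perp$. Let $\xi^*\in\R^d$ list the coordinates of all the $m_t$ in integer bases of the $U_t$. Gaussian elimination on $Y$ supplies such bases with bit length $L^{O(1)}$, as well as integer matrices $G_t$ of that bit length with kernel $U_t$ in $\R^{N_t}$.

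\smallskip\noindent\emph{The length.} Put $V_t=K_t|_{T_t}$. By \eqref{eq:perp}, $K_t$ contains every vector of $K$ that vanishes on $T_t$. Therefore
\begin{equation}\label{eq:projection}
K_t=\{u\in K:u|_{T_t}\in V_t\}.
\end{equation}
For $t\le s$, the vector $m_t$ has no zero entry, so \eqref{eq:new} gives $\dim V_t\le\dim V_{t-1}+d_t$. If $d_t=0$, then $N_t=\varnothing$, and \eqref{eq:projection} shows that $V_t\subsetneq V_{t-1}$. There are at most $d$ steps with $d_t>0$. They increase $\dim V_t$ by at most $d$ in total, so there are at most $d$ other steps. Thus $s\le2d$.

\smallskip\noindent\emph{The matrices.} Let $\mathcal D_t\subseteq\R^n$ be defined by
\begin{equation}\label{eq:rows}
G_j(m_j\circ u|_{N_j})=0\qquad(1\le j\le t).
\end{equation}
The coefficients are linear in $\xi^*$. We have $K_t\subseteq\mathcal D_t$, and $\mathcal D_t|_{T_t}$ has dimension $d_1+\cdots+d_t\le d$. Choose at most $d$ coordinates that determine its vectors. By \eqref{eq:projection}, $K_t$ is cut out of $K\cap\mathcal D_t$ by at most $d$ equations in these coordinates. Form $C_t$ by appending these equations and the case $j=t$ of \eqref{eq:rows}. Each of the at most $d^2$ coefficients of the former equations becomes a new coordinate of $\omega$.

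\smallskip\noindent\emph{The vectors.} For $1\le t\le s+1$, the forms $u_i^2$ with $i\in T_{t-1}$ span a space of dimension at most $d^2$ on $\mathcal D_{t-1}$. We may therefore replace $\lambda^t|_{T_{t-1}}$ by a vector with at most $d^2$ nonzero entries without changing $q_{\lambda^t}$ on $K_{t-1}$. The sum $\one^\top\lambda^t=q_{\lambda^t}(\one)$ is unchanged as well. Thus the exposing and centering properties persist. Make each retained entry a new coordinate of $\omega$. The entries on $N_t$ are linear in $\xi$, and the others are zero. At most $2sd^2+d^2\le\kappa$ coordinates of $\omega$ have been used.
\end{proof}

Applying Proposition~\ref{prop:ball} directly to all these parameters would give an exponent of order $d^3$. The variables $\omega$ will occur only to bounded degree, and the next lemma exploits this.

\begin{lemma}\label{lem:sampling}
Let $\mathcal P$ be a family of $n^{O(1)}$ integer polynomials on $\R^d\times\R^\kappa$, with coefficient bit length $L^{O(1)}$. Suppose that they have degree at most $2n$ in each $\xi_i$ and at most three in each $\omega_i$. There is a bound $B_0=(2d)^{O(d^4)}n^{O(d)}L^{O(1)}$ such that every realizable sign pattern of $\mathcal P$ is realized at a point of norm at most $2^{B_0}$ where all nonzero values have magnitude at least $2^{-B_0}$.
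\end{lemma}
\begin{proof}
Introduce $\rho\ge0$. Impose $f=0$ if the prescribed sign of $f\in\mathcal P$ is zero, and $\pm\rho f\ge1$ if it is $\pm1$. This system is solvable.

Put $b=\lceil(3n)^{1/\kappa}\rceil$. Introduce variables $\xi_{ij}$ for $0\le j<\kappa$, with $\xi_{i0}=\xi_i$ and equations $\xi_{i,j+1}=\xi_{ij}^b$. Since $b^\kappa>2n$, writing exponents in base $b$ expresses every monomial in $\xi$ as a monomial of degree less than $b$ in each $\xi_{ij}$. The coefficients do not change. The new system has at most $3d\kappa$ variables and degree at most $4d\kappa b\le8d\kappa(3n)^{1/\kappa}$. Now
\[
\bigl(8d\kappa(3n)^{1/\kappa}\bigr)^{O(d\kappa)}=(2d)^{O(d^4)}n^{O(d)},
\]
and Proposition~\ref{prop:ball} bounds both the point and $\rho$.
\end{proof}

\begin{theorem}[Conditioning of the effective support]\label{thm:conditioning}
If the constant $c$ in \eqref{eq:B} is sufficiently large, every rational exact instance has the following properties.
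\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Some $X_0\in\F$ satisfies $X_0\succeq2^{-B}\Pi$.
\item If $X\in\Ell$ and $\langle Z^*,X\rangle\le\varepsilon\le1$, then $\langle I-\Pi,X\rangle\le2^B\varepsilon^{4^{-d}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We express Lemma~\ref{lem:parameters}(c) through polynomial signs, choose a controlled point with those signs, and derive the two estimates there.

\smallskip\noindent\emph{Inertia through signs.} For a symmetric matrix $A$ and a matrix $C$ with $n$ columns, put
\[
\chi_{A,C}(\eta,\tau)=\det(A+\eta I+\tau C^\top C)
=\pm\det\begin{pmatrix}A+\eta I&\tau C^\top\\C&-I\end{pmatrix}.
\]
Diagonalizing $C^\top C$ shows that its degree in $\tau$ is $\rank C$, with leading coefficient
\begin{equation}\label{eq:leading}
\Delta_C\prod_i(\eta+\vartheta_i).
\end{equation}
Here $\Delta_C>0$ is the product of the nonzero eigenvalues of $C^\top C$, and the $\vartheta_i$ are the eigenvalues of the compression of $A$ to $\ker C$. Descartes' rule is exact for real-rooted polynomials. The signs of the coefficients of $\chi_{A,C}$ therefore determine $\dim\ker C$ and the inertia of $A$ on $\ker C$.

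\smallskip\noindent\emph{The polynomial family.} Use Lemma~\ref{lem:parameters}, and write $\Lambda_t=\Diag\lambda^t$ and $M=I+\Lambda_{s+1}$. Let $\varrho=n-\dim\Keff$, and let $a_i$ be the coefficient of $\tau^\varrho$ in the $i$th diagonal cofactor of $M+\tau C_s^\top C_s$. Let $\mathcal P$ consist of:
\begin{itemize}[leftmargin=*]
\item the sums $\one^\top\lambda^t$ and the coefficients of $\chi_{\Lambda_t,C_{t-1}}$ and $\chi_{\Lambda_t,C_t}$, for $1\le t\le s$;
\item the coefficients of $\chi_{M,C_s}$ and the entries of $C_sa$.
\end{itemize}
These polynomials have degree at most $2n$ in $\xi$ and coefficients of bit length $L^{O(1)}$. Each $\omega_i$ occupies at most two entries of any bordered matrix above, and the same holds for the diagonal cofactors. Multiplication by $C_s$ raises its degree to at most three. Lemma~\ref{lem:sampling} therefore applies to the sign pattern at $(\xi^*,\omega^*)$. Evaluate everything at the point it supplies.

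\smallskip\noindent\emph{Validity at the new point.} Each $\lambda^t$, $t\le s$, is still exposing for $\ker C_{t-1}$. Its form vanishes on $\ker C_t\subseteq\ker C_{t-1}$, and the dimension of $\ker C_t$ equals the nullity of the form. Hence $\ker C_t=(\ker C_{t-1})^{\lambda^t}$. Starting from $\ker C_0=K$, Lemma~\ref{lem:expose} gives $\Keff\subseteq\ker C_s$. Their dimensions agree, so they are equal.

The matrix $M$ is still positive definite on $\Keff$. By the block inverse formula, $(M+\tau C_s^\top C_s)^{-1}$ tends to $\Gamma=\Gamma(M)$ as $\tau\to\infty$. Cramer's rule then shows that $a$ is a positive multiple of $\diag\Gamma$. Thus $C_sa=0$ gives $\diag\Gamma\in\Keff$.

All entries of $C_t$, $\Lambda_t$, and $M$ have magnitude $2^{O(B_0)}$. In \eqref{eq:leading} we consequently have $\Delta_C\le2^{O(nB_0)}$ and $|\vartheta_i|\le2^{O(B_0)}$, while the lowest nonzero coefficient has magnitude at least $2^{-B_0}$. Every nonzero eigenvalue of $\Lambda_t$ on $\ker C_{t-1}$, and every eigenvalue of $M$ on $\Keff$, is therefore at least some $\vartheta=2^{-O(nB_0)}$.

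\smallskip\noindent\emph{An interior optimum.} Let $v=\diag\Gamma$, let $\gamma$ be the least eigenvalue of $\Gamma$ on $\Keff$, and put $\delta=2\gamma/\|v\|^2$. The matrix
\[
X_0=\bigl(\one-\tfrac\delta2v\bigr)\bigl(\one-\tfrac\delta2v\bigr)^\top+\delta\bigl(\Gamma-\tfrac\delta4vv^\top\bigr)
\]
has unit diagonal and range in $\Keff$. It satisfies $X_0\succeq(\gamma/\|v\|)^2\Pi$. Since $\gamma\ge2^{-O(B_0)}$ and $\|v\|\le n/\vartheta$, this proves (i).

\smallskip\noindent\emph{The error bound.} Let $\Pi_t$ project onto $\ker C_t$, and put $\varepsilon_t=\langle I-\Pi_t,X\rangle$. We have $\langle\Lambda_t,X\rangle=0$ and
\[
\Lambda_t-\Pi_{t-1}\Lambda_t\Pi_{t-1}=\Lambda_t(I-\Pi_{t-1})+(I-\Pi_{t-1})\Lambda_t\Pi_{t-1}.
\]
Cauchy--Schwarz applied to a Gram factor of $X$ gives
\[
\vartheta(\varepsilon_t-\varepsilon_{t-1})\le\langle\Pi_{t-1}\Lambda_t\Pi_{t-1},X\rangle
\le2\|\Lambda_t\|\sqrt{n\varepsilon_{t-1}}.
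\]
Since $\varepsilon_{t-1}\le n$, we obtain $\varepsilon_t\le R\sqrt{\varepsilon_{t-1}}$ with $1\le R\le2^{O(nB_0)}$. Hence $\varepsilon_s\le R^2\varepsilon_0^{2^{-s}}$. The nonzero eigenvalues of the rational matrix $Z^*$ are at least $2^{-L^{O(1)}}$, so $\varepsilon_0\le2^{L^{O(1)}}\varepsilon$. The bound $s\le2d$ completes (ii).
\end{proof}

\section{Separation and recognition at bounded dual rank}\label{sec:recognition}
Both conclusions of Theorem~\ref{thm:conditioning} are invariant under switching and make no reference to a cut. The first gives the separation bound. Together they allow one approximate semidefinite program to locate the effective support. We write $q=\dim\Keff$ and take $c$ large enough that $2^{-B}\le n^{-2n}$.

\begin{proof}[Proof of Theorem~\ref{thm:B}, separation]
Suppose that $\F\ne\Pcut$. If the optimal cuts do not span $\Keff$, choose a unit vector $v\in\Keff$ orthogonal to all of them. Then $v^\top X'v=0$ on $\Pcut$, while $v^\top X_0v\ge2^{-B}$. Hence $\sep(W)\ge2^{-B}$.

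Otherwise some point of $\Pcut$ is positive definite on $\Keff$. Join it to a point of $\F\setminus\Pcut$, and let $X_1$ be the last point of $\Pcut$ on this segment. It is positive definite on $\Keff$. It is not an interior point of $\Pcut$ within the affine space of unit-diagonal symmetric matrices with range in $\Keff$. Thus there is a symmetric $A$ with
\[
\range A\subseteq\Keff,\qquad\diag A=0,\qquad\|A\|_F=1,
\]
such that $X_1$ maximizes $\langle A,\cdot\rangle$ over $\Pcut$.

The cuts in a convex representation of $X_1$ are also maximizers, and they span $\Keff$. Collect a basis among them as the columns of $S$. Since $\det(S^\top S)\ge1$ and $\|S^\top S\|\le n^2$, the maximizer $SS^\top/q$ is at least $n^{-2n}\Pi$. Therefore $SS^\top/q+n^{-2n}A$ belongs to $\F$, and its distance from $\Pcut$ is at least $n^{-2n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}, recognition]
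Compute $Z^*$ by Proposition~\ref{prop:known}(c), and then $d$ and $B$. Put
\[
\gamma=2^{-B},\qquad\eta=\tfrac1{16}n^{-4n},\qquad\varepsilon=(\eta\gamma^2)^{4^d}.
\]

\smallskip\noindent\textbf{Step 1: Approximate the projector.} Consider
\[
\max\Bigl\{\tr R-\frac n\varepsilon\langle Z^*,X\rangle:\ \diag X=\one,\ \ 0\preceq R\preceq I,\ \ \gamma R\preceq X\Bigr\}.
\]
Within its affine hull, the feasible set contains the ball of radius $1/4$ about $(X,R)=(I,I/2)$ and lies in the concentric ball of radius $2n$. Given such balls, a rational feasible point within $\eta$ of the optimum can be found in time polynomial in the data length and $\log(1/\eta)$ \cite[Theorem~1.1]{dKV16}. Here that time is $B^{O(1)}$. Let $(X,R)$ be such a point.

The pair $(X_0,\Pi)$ is feasible with value $q$. Hence $\tr R\ge q-\eta$ and $\langle Z^*,X\rangle\le\varepsilon$. Theorem~\ref{thm:conditioning}(ii) gives $\langle I-\Pi,X\rangle\le\eta\gamma$, so $\langle I-\Pi,R\rangle\le\eta$. It follows that $|\tr R-q|\le\eta$. Since $R^2\preceq R$, also
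\[
\|R-\Pi\|_F^2\le q-\tr R+2\langle I-\Pi,R\rangle\le3\eta<\bigl(\tfrac12n^{-2n}\bigr)^2.
\]

\smallskip\noindent\textbf{Step 2: Round.} Recover $q$ by rounding $\tr R$. Using continued fractions, replace each entry of $R$ by the rational of denominator at most $n^n$ at distance less than $\frac12n^{-2n}$. There is at most one such rational; reject if there is none.

\smallskip\noindent\textbf{Step 3: Recover and verify the cuts.} Apply Proposition~\ref{prop:known}(e) to the range of the rounded matrix. Accept precisely when it returns a basis of $q$ sign vectors, all in $\ker Z^*$.

\smallskip\noindent\emph{Correctness.} On acceptance, the $q$ independent signs are optimal, so they form a Schur-independent basis of $\Keff$. Proposition~\ref{prop:known}(d) proves equality and completeness of the list. Conversely, on an equality instance $\Pi=S(S^\top S)^{-1}S^\top$ for a Schur-independent sign basis $S$. Its entries have denominators at most $\det(S^\top S)\le n^n$, by Hadamard's inequality. Step~2 recovers $\Pi$, and Step~3 accepts.
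\end{proof}

\section{Square-root sums and the running-time exponent}\label{sec:roots}
A single block can express a lower bound by the largest zero of a real-rooted polynomial. A whole group of square roots therefore costs only a constant amount of dual rank.

\begin{proposition}\label{prop:roots}
Let $a_1,\ldots,a_m,b$ be positive integers of total bit length $L_0$, and let $1\le k\le m$. In time $(2^{m/k}L_0)^{O(1)}$ one can construct an exact instance of dual rank at most $5k+3$ such that
\[
\F=\Pcut\quad\Longleftrightarrow\quad\sum_i\sqrt{a_i}\le b.
\]
\end{proposition}
\begin{proof}
Divide the square roots into $k$ nonempty groups of size at most $\lceil m/k\rceil$, with sums $\rho_1,\ldots,\rho_k$.

\smallskip\noindent\emph{One group.} Starting from $P(t)=t$, replace $P(t)$ by $P(t+\sqrt a)P(t-\sqrt a)$ for each radicand $a$ in the group, and then take the square-free part. This gives a monic real-rooted integer polynomial $P$ of degree $D\le2^{\lceil m/k\rceil}$. Its largest zero is the group sum $\rho$. Real root isolation supplies rationals $r_0>r_1>\cdots>r_D$, with $r_0>b$ and one zero in each open interval between consecutive terms. All of this takes the stated time. By interlacing,
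\[
\frac{P(t)}{\prod_{i=0}^D(t-r_i)}=\sum_{i=0}^D\frac{\gamma_i}{t-r_i}
\qquad\text{with rational }\gamma_i>0.
\]
Use the block
\[
\bigl[(t-r_iz)/\gamma_i\ (1\le i\le D);\ \ (r_0z-t)/\gamma_0\bigr].
\]
For $z=1$ and $t<r_0$, condition \eqref{eq:harmonic} says that $t>r_1$ and $P(t)\ge0$, which is equivalent to $t\ge\rho$. For $t\ge r_0$ the inequality $t\ge\rho$ is automatic. For $z=0$, testing the block on its first coordinate gives $t\ge0$.

\smallskip\noindent\emph{The system.} Take one such block for each group, with variables $t_1,\ldots,t_k$, and substitute $t_k=bz-\sum_{j<k}t_j$. Add the block $[2z;z]$, which says $z\ge0$. There are $k$ variables and $k+1$ blocks. If $z=0$, all $t_j$ are nonnegative with sum zero. Hence a nonzero solution exists only if $\sum_j\rho_j\le b$. Conversely, that inequality gives a solution with $z=1$ and $\rho_j\le t_j\le b$.

\smallskip\noindent\emph{The embedding.} Write $(r_1^{(j)},r_0^{(j)})$ for the interval containing $\rho_j$. If $b\le\sum_jr_1^{(j)}$, the comparison fails. In that case output the unit-weight $K_6$, which has dual rank one and $\F\ne\Pcut$ \cite[Example~4.1]{BCN}. Otherwise there is a rational point with $z=1$ and each $t_j$ in its interval. At all such points, the leaves and roots are positive and explicitly bounded, and the roots sum to at least one. Choose $H$ large enough that $\mu_0>0$ at all of them, and scale a rational one to obtain $w^\circ$. These choices have bit length $(2^{m/k}L_0)^{O(1)}$.

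Lemma~\ref{lem:embedding} gives dual rank at most $k+4(k+1)-1$. If $\sum_j\rho_j>b$, part (a) gives $\F\ne\Pcut$. Otherwise part (b), applied with $\varepsilon=0$ to a large multiple of the solution above, gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
For fixed $k$ and $m\ge k$, apply the assumed algorithm to the instance of Proposition~\ref{prop:roots}. Up to a factor depending only on $k$, the total time is $(2^{m/k}L_0)^{\psi(k)}$, where $\psi(k)=o(k)$. Choose $k$ with $\psi(k)/k\le\varepsilon$. Inputs with $m<k$ are handled in polynomial time by using $m$ groups.
\end{proof}

\section{Conclusion and further questions}\label{sec:conclusion}
The rank-one recognition algorithm of \cite{BCN} extends to every fixed dual rank, and \eqref{eq:tight} identifies the precision at which the face and the hull can then differ. The same bounds limit how far their hardness theorem can be strengthened. It cannot hold at fixed dual rank unless exact semidefinite feasibility is polynomial-time solvable, or at polylogarithmic dual rank unless that problem is solvable in quasi-polynomial time.

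We have not optimized the constants in \eqref{eq:tight}, and we do not know the least dual rank at which superpolynomially small separation occurs with polynomially bounded integer weights. When $d$ grows with $n$, the factor $(2d)^{cd^4}$ leaves a gap between the two bounds. Finally, the long certificates of Theorem~\ref{thm:A} have short descriptions by arithmetic circuits. It remains open whether recognition is possible in time $f(d)L^{O(1)}$ with an oracle for the sign of such a circuit.

\end{document}
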